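# Decentralized Federated Learning Over Imperfect Channels Without an Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how fast decentralized federated learning (D-FL) can converge when the topology keeps changing, packets are erased with unknown probabilities, and no sender learns which packets arrived. The bound of Li et al. for this setting tends to a positive constant. We first show that a floor is inherent in their aggregation rule. We then construct a pilot-aided protocol with the same broadcasts and packet size. It has no floor for any numbers $I$ of gradient evaluations and $J$ of aggregations per round. Suppose that the two directions of each link have equal erasure probabilities and that the number $N$ of devices is at most of the order of the packet length. Then squared error $\varepsilon$ is reached in

$$O\Big(\sqrt\kappa\Big(1+\frac{\ln(NK\bar k)}{\gamma J}\Big)\ln\frac1\varepsilon+\frac{\sigma^2}{\mu^2I\varepsilon}\Big)$$

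rounds. Here $\kappa$ is the condition number of the $\mu$-strongly convex global loss, $\gamma$ is the spectral gap of the mean network, and $\sigma^2$ is the variance of the averaged stochastic gradient. A model occupies $K$ packets, and $\bar k=O(\sqrt\kappa\ln(1/\varepsilon))$. We prove a lower bound of the same form for zero-respecting protocols, with $\ln N$ in place of $\ln(NK\bar k)$. When these logarithms are comparable, the optimal number of aggregations per round is of order $(\ln N)/\gamma$. Larger networks and non-reciprocal channels are also treated.

## I. Introduction

In decentralized federated learning (D-FL), devices train a common model by broadcasting to their neighbors, without a server. A wireless link carries the model in packets and drops any packet that fails its check. Li et al. [1] analyzed such a system with $I$ local iterations and $J$ aggregations per round on a changing topology. Their main result [1, Theorems 1 and 2] bounds the limiting mean square distance to the optimum by a positive constant. It assumes bounded gradients, bounded models, and erasure probabilities small enough to keep a contraction factor below one. They then choose $J$ to balance better mixing against accumulated errors.

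The central difficulty is that losses are one-way. If a device hears its neighbor but is not heard in return, the sum of the local states changes, and neither device knows the full discrepancy. Gradient tracking and related exact methods depend on conserving such a sum. On a fixed graph, the discrepancy can be repaired the next time the link works. In a mobile network, that link may never return.

This paper restores an exact conservation law without using any link twice. We place a short pilot inside a packet, so that it undergoes the same random averaging as the data. The pilot tells each device, after the fact, exactly how much of its contribution reached the result. The device keeps the remainder and sends it later.

The contributions are as follows.

- We show that the aggregation rule of [1] has an error floor for all learning rates and all $I$ and $J$, whether or not the channels are known (Proposition 1).
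- We give a protocol with no floor, an accelerated transient, and the centralized noise term (Theorem 1). Topologies and erasure probabilities may change in every slot, even adversarially. Gradients, models and data heterogeneity need not be bounded.
- We show that the pilots need not cover all devices at once. With equal data weights and the smoothness assumption of [1], packets of $L_p$ elements change $\sqrt\kappa$ in the rate only to $\sqrt\kappa+N/L_p$.
- We prove a lower bound for every $I$ and $J$ (Theorem 2). When $N=O(L_p)$ and $K\bar k$ is at most polynomial in $N$, it matches the upper bound up to an absolute constant.

Section II reviews earlier work, and Section III describes the system and the protocol. Section IV proves convergence, Section V determines the optimal aggregation schedule, and Section VI concludes. The results are analytical, and no experiments are reported.

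*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the element-wise product. The indicator of an event $\mathcal A$ is $\mathbf 1_{\mathcal A}$. The symbol $O(\cdot)$ hides only absolute constants.

## II. Related Work

Several studies modify the treatment of erased packets. The authors of [1] later used routing and renormalized weights [2], but the limiting bound remains positive. Ye, Liang and Li [3] replace an erased packet by the receiver's own values. For fixed, symmetric erasure probabilities and nonconvex losses, they obtain a vanishing bound in which data heterogeneity enters at the same order as gradient noise. More generally, mixing matrices that are doubly stochastic only in expectation inflate the asymptotic variance of diffusion algorithms [4].

Other studies achieve exact convergence under packet loss through running sums [5]–[7]. They need known out-degrees, state for each neighbor, and a fixed graph whose links keep delivering. In particular, [6] allows changing graphs only when no messages are lost. Repetition makes a link reliable only if the link lasts long enough, and coding across packets does not help when the packets on a link fail together.

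The closest work on changing broadcast networks is the PULM protocol of Liang, Song and Yuan [8]. It converges exactly on uniformly connected sequences of digraphs and needs no balance condition. It sends an $N$-dimensional coefficient vector with each message. Its proved contraction factor per connectivity window is no better than $1-1/N$, even on expanders, and its optimization guarantee is for exact gradients, without acceleration.

For error-free changing networks, the optimal number of slots is of order $\chi\sqrt\kappa\ln(1/\varepsilon)$, where $\chi$ is the condition number of the Laplacians [9]. Stochastic gradients are treated in [10]. If only the global condition number is bounded, an additional factor $\ln(N/\chi)$ is necessary [11]. To our knowledge, no earlier result attains rates of this kind under both changing topologies and one-way erasures.

We use several known ideas. Our mixing rule is that of [3], and its variance estimate is due to Frasca and Hendrickx [12]. The flooding analysis uses a reciprocal potential, as in [13]. Tracking mixing coefficients appears in [8], [14] and [15]. The outer iteration adapts ADIANA [16], which builds on Katyusha [17], [18], and the step sizes follow [19]. The lower bound combines the chain function of [20], [21] with an expander, as in [11]. What is new is the use of realized pilot weights to keep the sum of the gradient memories exact. This is combined with a low-variance aggregation over all devices, which allows the memories to be refreshed one group at a time.

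## III. System Model and Assumptions

### A. D-FL Model

There are $N\ge2$ devices. Device $n$ has a loss $F_n$ and a weight $p_n>0$, with $\sum_np_n=1$. The goal is to find the minimizer $\omega^*\in\mathbb R^M$ of

$$F(\omega)=\sum_np_nF_n(\omega).\tag{1}$$

As in [1], a round consists of at most $I$ stochastic gradient evaluations per device, followed by $J$ aggregation slots. In each slot, every device may broadcast one message of the size of a model, based on what it knew before the slot.

The devices know $N$, their own indices and weights, and a common initial model $\omega^0$. They also share a random seed. Each shared random draw is independent of everything that precedes it.

### B. Communication Model

A message consists of $K$ packets of $L_p\ge2$ real elements. After padding, $M=KL_p$. Let $e^s_{n,m,l}\in\{0,1\}$ indicate that device $n$ receives packet $l$ from device $m$ in slot $s$. The vector $\mathbf e^s_{n,m}\in\{0,1\}^M$ repeats each indicator over the coordinates of its packet.

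The delivery probability $q^s_{n,m}$ is one minus the packet error rate. The receiver gives the sender a weight $c^s_{n,m}$, which is zero unless the two are neighbors. A receiver knows which packets it obtained, but a sender does not. We omit the slot index when it is clear.

The protocol of [1] replaces erased packets by zeros:

$$w_{n,j}=\sum_mc_{n,m}\,\mathbf e_{n,m}\circ w_{m,j-1},\qquad j=1,\dots,J,\tag{2}$$

where the term $m=n$ is never erased. No sharper analysis can remove the floor of this rule.

**Proposition 1.** *Consider (2) with erasures independent across links. Let $b=\|(c_{n,m}q_{n,m})_{n,m}\|>0$ and $v=\min_m\sum_nc_{n,m}^2q_{n,m}(1-q_{n,m})$. In every round, whatever the local training,*

$$\frac1N\sum_n\mathbb E\|w_{n,J}-\omega^*\|^2\ge\frac{v}{b^2+v}\|\omega^*\|^2 .$$

*Proof.* Condition on the matrix $W$ with rows $w_{m,J-1}$. The output matrix has a mean $Y$ with $\|Y\|_F\le b\|W\|_F$, and its total variance is at least $v\|W\|_F^2$. Let $W^*$ have all rows equal to $\omega^*$. The total mean square error is at least $\|Y-W^*\|_F^2+(v/b^2)\|Y\|_F^2$. Minimizing over $Y$ gives $v\|W^*\|_F^2/(b^2+v)$. ∎

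### C. Pilot-Aided Protocol

The basic operation takes $2S$ slots and acts on one vector $v_n\in\mathbb R^M$ per device.

**Algorithm 1: $\mathrm{AGG}(v_1,\dots,v_N)$**

1. *Mixing.* In each of $S$ slots, every device broadcasts $v_n$ and sets
$$v_n\leftarrow v_n+\tfrac12\sum_{m\ne n}c_{n,m}\,\mathbf e_{n,m}\circ(v_m-v_n).\tag{3}$$
2. *Selection.* A device is drawn uniformly using the shared seed. Its current vector is the *nominal output*.
3. *Flooding.* In each of $S$ slots, and for each $l$, the devices holding packet $l$ of the nominal output broadcast it. The others stay silent during that packet and adopt it on reception. A device that never receives it keeps its own packet.

A call is *complete* if every device ends with the nominal output.

All elements of a packet undergo the same linear operations. Packet $l$ of the nominal output is therefore $\sum_n\pi_{n,l}\times(\text{input packet }l\text{ of device }n)$, for some random scalars $\pi_{n,l}$. Pilots reveal these scalars. Put

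$$B=\lfloor L_p/2\rfloor,\qquad P=\lceil N/B\rceil,\qquad r=\frac1{9P},\tag{4}$$

and partition the devices into $P$ fixed groups of at most $B$ members.

A *pilot aggregation* of vectors $d_n$ over a group $\mathcal B$ works as follows. Split each block of $L_p$ coordinates into two halves, and call AGG once for each half. If $n$ is the $i$-th member of $\mathcal B$, its packet $l$ contains the chosen half of block $l$ of $Np_nd_n$. This is followed by the pilot, which is $N$ times the $i$-th unit vector of $\mathbb R^B$. Devices outside $\mathcal B$ input zero packets. Data and pilot together fit in $L_p$ elements.

The $i$-th pilot entry of output packet $l$ equals $N\pi_{n,l}$. Let $\rho_n\in\mathbb R^M$ contain, at each coordinate, the pilot entry of device $n$ that traveled with that coordinate. The data parts of the two nominal outputs then form exactly

$$u=\sum_{n\in\mathcal B}p_n\,\rho_n\circ d_n .\tag{5}$$

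In the full protocol, device $n$ keeps a private gradient memory $h_n$ and its own copies of four vectors $x,w,z,\bar h$. It stores nothing about individual neighbors.

**Algorithm 2: Pilot-aided D-FL**

*Input:* integers $\bar k,S,R\ge1$ with $RJ\ge6S$, and step sizes $\tau_k$.

*Initialization:* $x=w=z=\omega^0$ and $h_n=\bar h=0$.

For $k=0,\dots,\bar k-1$, with $\tau=\tau_k$:

1. Set $y=2\tau z+(r-\tau)w+(1-r-\tau)x$.
2. During $R$ rounds, device $n$ averages $RI$ stochastic gradients at $y$ into $g_n$. It sets $d_n=g_n-h_n$.
3. Set $\hat g=\bar h+\mathrm{AGG}(Np_1d_1,\dots,Np_Nd_N)$.
4. Draw a group $\mathcal B$ uniformly using the shared seed, and run a pilot aggregation of the $d_n$ over $\mathcal B$. Set $\bar h^+=\bar h+u/3$. Set $h_n^+=h_n+\rho_n\circ d_n/3$ for $n\in\mathcal B$, and $h_n^+=h_n$ otherwise.
5. Set $z^+=(1-\tau)z+\tau(y-\hat g/\mu)$ and $x^+=y+2\tau(z^+-z)$.
6. Using a shared coin, set $w^+=x$ with probability $r$, and $w^+=w$ otherwise. The variables marked $+$ become the new state.

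*Output:* $x$.

The three calls in Steps 3 and 4 fit into $R$ further rounds, so the protocol lasts $T=2R\bar k$ rounds. As long as all calls are complete, the copies agree, and (5) gives the conservation law

$$\bar h=\sum_np_nh_n .\tag{6}$$

## IV. Convergence Analysis of D-FL Under Imperfect Channels

We first state the assumptions on the losses and on the channels.

**Assumption 1.**

1. Each $F_n$ is convex and differentiable. The global loss $F$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.
2. Each $p_nF_n$ is $\nu L$-smooth, where $0<\nu\le1$.
3. Given the past, stochastic gradients are unbiased and independent across draws and devices. Their variance at device $n$ is at most $\sigma_n^2$. We write $\sigma^2=\sum_np_n^2\sigma_n^2$.

Item 2 always holds with $\nu=1$. Indeed, the Bregman divergence of $p_nF_n$ lies between zero and that of $F$, which implies $L$-smoothness [20, Theorem 2.1.5]. Under the assumptions of [1], item 2 holds with $\nu=\max_np_n$.

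**Assumption 2.** Before each slot, the topology, weights and delivery probabilities may be chosen as arbitrary functions of the past. Put $c_{n,n}=0$ and $a_{n,m}=c_{n,m}q_{n,m}$. Conditionally on the past and on this choice, the following hold.

1. The weights are nonnegative, and their row and column sums are at most one.
2. For each $l$, $\mathbb Ee_{n,m,l}=q_{n,m}$, and the vectors $(e_{n,m,l})_m$ are independent across receivers $n$.
3. The mean network is balanced: $\sum_ma_{n,m}=\sum_ma_{m,n}$ for every $n$.
4. For a known $\gamma\in(0,1]$ and every $v\in\mathbb R^N$ with mean $\bar v$,
$$\Gamma(v):=\tfrac12\sum_{n,m}a_{n,m}(v_n-v_m)^2\ \ge\ \gamma Q(v),\qquad Q(v):=\sum_n(v_n-\bar v)^2 .$$

Erasures of different packets may be arbitrarily correlated, and the devices need not know any $q_{n,m}$.

For example, suppose that $q_{n,m}=q_{m,n}\ge q$ on every edge. The probabilities are symmetric in the distance-based channel model of [1], although the two directions fail independently. Let $d$ bound the degrees, and let $\lambda$ bound the Laplacian gaps from below. Weights $1/d$ then satisfy Assumption 2 with $\gamma=\min\{1,q\lambda/d\}$.

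Known but non-reciprocal probabilities are handled by multiplying symmetric weights by $\min\{1,q_{m,n}/q_{n,m}\}$. Unknown non-reciprocal probabilities are treated in Corollary 2.

**Definition 1.** Let $f=F-F(\omega^*)$ and

$$\Delta_0=f(\omega^0)+\frac1{\nu L}\sum_np_n^2\|\nabla F_n(\omega^0)\|^2,\qquad \Lambda=\max\big\{18P,\ 3\sqrt\kappa,\ 51\sqrt{P\nu\kappa}\big\}.$$

Within an iteration, let $\Sigma=\sigma^2/(RI)$, $\delta=\hat g-\nabla F(y)$, and

$$D(v)=F(v)-F(y)-\langle\nabla F(y),v-y\rangle,\qquad H=\sum_np_n^2\|h_n-\nabla F_n(w)\|^2 .$$

The first two lemmas describe one call of Algorithm 1, conditionally on everything before it.

**Lemma 1.** *If $S\ge(2/\gamma)\ln N$, the nominal output $\hat v$ satisfies*

$$\mathbb E\hat v=\frac1N\sum_nv_n,\qquad \mathbb E\|\hat v-\mathbb E\hat v\|^2\le\frac2{N^2}\sum_n\|v_n\|^2 .$$

*The same holds for each coordinate separately. In particular, every entry $\rho$ of $\rho_n$ has $\mathbb E\rho=1$ and $\mathbb E\rho^2\le3$.*

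*Proof.* See Appendix A. ∎

**Lemma 2.** *A call is incomplete with probability at most $KN^2e^{-\gamma S/2}$.*

*Proof.* See Appendix B. ∎

The next two lemmas assume $S\ge(2/\gamma)\ln N$. They concern an iteration that starts with equal copies satisfying (6). The updated variables are computed from the nominal outputs, and $\mathbb E_k$ denotes expectation given the history at the start of the iteration. The inputs of all three calls do not depend on the outputs of those calls. Hence no conditioning on completeness is involved.

**Lemma 3.** *We have $\mathbb E_k\delta=0$ and*

$$\mathbb E_k\|\delta\|^2\le3\Sigma+4H+8\nu LD(w),\tag{7}$$

$$\mathbb E_kH^+\le(1-2r)H+4r\Sigma+16r\nu LD(w)+8r\nu LD(x).\tag{8}$$

*Proof.* See Appendix C. ∎

**Lemma 4.** *Let $\Phi=f(x)+f(w)+\mu\|z-\omega^*\|^2$. If $0<\tau\le\min\{r/2,\ 1/(3\sqrt\kappa)\}$, then*

$$\mathbb E_k\Phi^+\le(1-\tau)\Phi-\frac r2\big(D(w)+D(x)\big)+\frac{2\tau^2}\mu\mathbb E_k\|\delta\|^2 .\tag{9}$$

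*Proof.* See Appendix D. ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix any $I,J,\bar k\ge1$ and $\beta\in(0,1)$. Run Algorithm 2 with*

$$S=\Big\lceil\frac2\gamma\ln\frac{3KN^2\bar k}\beta\Big\rceil,\qquad R\ge\frac{6S}J,\qquad \tau_k=\frac2{2\Lambda+\max\{0,\,k-\lceil\bar k/2\rceil\}} .$$

*There is an event $\mathcal A$ of probability at least $1-\beta$ on which all devices output the same model $x$ after $T=2R\bar k$ rounds. Moreover,*

$$\mathbb E\big[(F(x)-F(\omega^*))\mathbf 1_{\mathcal A}\big]\le4\Delta_0\exp\Big(-\frac{T}{4R\Lambda}\Big)+\frac{608\,\sigma^2}{\mu IT}.\tag{10}$$

*Proof.* Let $\mathcal A_k$ be the event that all calls in the first $k$ iterations are complete, and let $\mathcal A=\mathcal A_{\bar k}$. Lemma 2 and a union bound over $3\bar k$ calls give $\Pr(\mathcal A)\ge1-\beta$.

On $\mathcal A_k$, define

$$\Psi_k=\Phi+\frac{8\tau_k^2}{\mu r}H$$

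at the state reached after $k$ iterations. Write $\tau=\tau_k$. Since $\tau\le1/\Lambda$, Lemma 4 applies. Substitute (7) into (9), add $8\tau^2/(\mu r)$ times (8), and use $\tau_{k+1}\le\tau$. For the nominal update, this gives

$$\begin{aligned}\mathbb E_k\Psi_{k+1}\le{}&(1-\tau)\Phi+(1-r)\frac{8\tau^2}{\mu r}H+\frac{38\tau^2\Sigma}\mu\\&+\Big(144\tau^2\nu\kappa-\frac r2\Big)D(w)+\Big(64\tau^2\nu\kappa-\frac r2\Big)D(x).\end{aligned}$$

The last two terms are nonpositive, because $144\tau^2\nu\kappa\le144/(51^2P)\le1/(18P)=r/2$. Also, $1-r\le1-\tau$.

On $\mathcal A_{k+1}\subseteq\mathcal A_k$, the actual and nominal updates coincide. The nominal value of $\Psi_{k+1}$ is always nonnegative. Therefore $\psi_k=\mathbb E[\Psi_k\mathbf 1_{\mathcal A_k}]$ satisfies

$$\psi_{k+1}\le(1-\tau_k)\psi_k+\tau_k^2V,\qquad V=38\Sigma/\mu .$$

Let $k_0=\lceil\bar k/2\rceil$. The first $k_0$ step sizes equal $1/\Lambda$, so $\psi_{k_0}\le e^{-k_0/\Lambda}\psi_0+V/\Lambda$. For $k\ge k_0$, put $m=2\Lambda+k-k_0$, so that $\tau_k=2/m$. The inequality

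$$\Big(1-\frac2m\Big)\frac4m+\frac4{m^2}=\frac{4(m-1)}{m^2}\le\frac4{m+1}$$

gives $\psi_k\le e^{-k_0/\Lambda}\psi_0+4V/m$ by induction. At $k=\bar k$ we have $m\ge\bar k/2$, so

$$\psi_{\bar k}\le e^{-\bar k/(2\Lambda)}\psi_0+8V/\bar k .$$

Finally, $\mu\|\omega^0-\omega^*\|^2\le2f(\omega^0)$ and $8/(\mu r\Lambda^2)\le1/(36\nu L)$. Hence $\psi_0\le4\Delta_0$. Using $f(x)\le\Psi_{\bar k}$ and $T=2R\bar k$ gives (10). ∎

The noise term in (10) has the order of a centralized method that receives all $NIT$ samples. It does not depend on the channels, the topology, $J$, or the heterogeneity of the data. The two factors in $\Lambda$ that involve $P$ are mild in the following cases:

$$\Lambda=\begin{cases}O(\sqrt\kappa),&\text{if }N=O(L_p),\\ O(\sqrt\kappa+N/L_p),&\text{if }p_n=1/N\text{ and every }F_n\text{ is }L\text{-smooth}.\end{cases}\tag{11}$$

The second line uses $\nu=1/N$ and $P\le N$. In the default CNN experiment of [1], $N=10$ and $L_p\approx756$, so $P=1$.

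The next statement uses the error measure of [1] and involves no exceptional event.

**Corollary 1.** *Suppose that a bound $D_0\ge\|\omega^0-\omega^*\|$ is known. Let device $n$ project its output onto the ball of radius $D_0$ around $\omega^0$, obtaining $\omega_n$. Then*

$$\mathbb E\|\omega_n-\omega^*\|^2\le\frac{8\Delta_0}\mu e^{-\bar k/(2\Lambda)}+\frac{1216\,\sigma^2}{\mu^2IT}+4D_0^2\beta .$$

*With $\beta=1/(\bar k+1)$, this tends to zero as $\bar k\to\infty$, for every fixed $I$ and $J$.*

*Proof.* The ball contains $\omega^*$, so projection does not increase the error. On $\mathcal A$, use (10) and strong convexity. Off $\mathcal A$, the distance is at most $2D_0$. ∎

The gradient bound $G$ assumed in [1] permits $D_0=G/\mu$. Balance can be dropped if every topology lasts for at least two slots.

**Corollary 2.** *Let $J\ge2$. Suppose that the topology and the unknown delivery probabilities are fixed within each round, and that erasures are independent across links and slots. Let the weights be symmetric and satisfy Assumption 2-1. Suppose that Assumption 2-4 holds for $a_{n,m}=c_{n,m}q_{n,m}q_{m,n}$. Then Theorem 1 holds with $\lfloor J/2\rfloor$ in place of $J$, using $N$ extra bits per packet.*

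*Proof.* Use the slots in pairs. In the first slot, every device broadcasts a probe. In the second, it sends its data packets, each with a bitmap of the probes it heard. Device $n$ accepts a packet from $m$ only if the bitmap lists $n$.

Acceptance has probability $q_{m,n}q_{n,m}$, which is symmetric. Distinct ordered pairs $(n,m)$ depend on disjoint sets of erasure variables. Thus each pair of slots acts as one slot satisfying Assumption 2. ∎

The remaining case has $J=1$ and unknown non-reciprocal probabilities. There we remove the floor only at a slower rate. Lemma 2 uses only Assumption 2-1 and the cut inequality (14) below. For symmetric weights, that inequality holds if Assumption 2-4 holds for $c_{n,m}\min\{q_{n,m},q_{m,n}\}$. Each call can then be replaced by $N$ floods, one for each input, which yield the exact mean. The proof of Theorem 1 applies with $N^3$ in place of $N^2$ in $S$, and with $R\ge3NS/J$.

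## V. Optimal Aggregation Schedule of D-FL

We now count the rounds needed for a given accuracy. A protocol is *$\varepsilon$-accurate* if, with probability at least $3/4$, all outputs are within squared distance $\varepsilon$ of $\omega^*$.

**Corollary 3.** *Let Assumptions 1 and 2 hold, with $\Delta_0\le\Delta$ and $\varepsilon\le\Delta/\mu$. Put $\bar k=\lceil2\Lambda\ln(128\Delta/(\mu\varepsilon))\rceil$. Algorithm 2 can be made $\varepsilon$-accurate with*

$$T=O\Big(\Lambda\Big(1+\frac{\ln(NK\bar k)}{\gamma J}\Big)\ln\frac{2\Delta}{\mu\varepsilon}+\frac{\sigma^2}{\mu^2I\varepsilon}\Big).\tag{12}$$

*Proof.* Take $\beta=1/8$. Let $R$ be the smallest integer that is at least both $6S/J$ and $9728\,\sigma^2/(\mu^2I\bar k\varepsilon)$. Each term in (10) is then at most $\mu\varepsilon/32$. By Markov's inequality, the probability that $\mathcal A$ holds and $f(x)>\mu\varepsilon/2$ is at most $1/8$. Strong convexity gives $\varepsilon$-accuracy, and $T=2R\bar k$ gives (12). ∎

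For error-free links, $1/\gamma$ can be taken of the order of $\chi$. In the regimes where (11) gives $\Lambda=O(\sqrt\kappa)$, the count (12) with $J=1$ and $\sigma=0$ therefore equals the optimal error-free count of [9] up to one logarithmic factor.

To state a lower bound, let $\omega^0=0$. A device *knows* a coordinate if that coordinate is nonzero in a gradient evaluated in the device's causal past. This means that the device evaluated the gradient itself, or that a later chain of successful receptions leads to it from the evaluating device.

A protocol is *zero-respecting* if each device queries and outputs only vectors supported on coordinates that it knows. Its messages and local processing are otherwise unrestricted. The class contains Algorithm 2, the protocol of [1], and the usual methods with local steps or gradient tracking.

**Theorem 2.** *There are absolute constants $c,\gamma_0>0$ with the following property. Let $N\ge10$ be even, $p_n=1/N$, $\sigma_n>0$, $0<\gamma\le\gamma_0$, $\kappa\ge4$, and $\Delta/(\mu\varepsilon)\ge e^{16}\kappa^2$. Consider a zero-respecting protocol with any $I,J\ge1$ that runs for $T$ rounds in dimension $M=L_p\ge2T$. If it is $\varepsilon$-accurate on every instance satisfying Assumptions 1 and 2 with $\nu=1$ and $\Delta_0\le\Delta$, then*

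$$T\ge c\Big(\sqrt\kappa\Big(1+\frac{\ln N}{\gamma J}\Big)\ln\frac\Delta{\mu\varepsilon}+\frac{\sigma^2}{\mu^2I\varepsilon}\Big).\tag{13}$$

*This holds already on one fixed graph with independent erasures of known probability.*

*Proof.* See Appendix E. ∎

The bound (12) does not depend on $M$ except through $K$ and $P$. For $M=L_p\ge2N$, both equal one. More generally, (12) and (13) agree up to an absolute constant whenever $N=O(L_p)$ and $\ln(K\bar k)=O(\ln N)$. If only the first condition holds, they differ by at most a factor of order $1+\ln(K\bar k)/\ln N$.

In the matching regime, the optimal number of aggregations per round is

$$J^*=\Theta\Big(\frac{\ln N}\gamma\Big).$$

Below $J^*$, the first term of (13) is inversely proportional to $J$. Above $J^*$, additional aggregations do not improve the order of the number of rounds for any zero-respecting protocol. With exact gradients, $J^*$ thus minimizes the orders of both the number of rounds and the total number of slots.

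Unlike the bound in [1], the bound (12) never grows with $J$. The trade-off between mixing and accumulated errors found there comes from the rule (2) and is not imposed by the channel.

## VI. Conclusion

We have shown that one-way packet erasures on a changing topology need not cause an error floor in strongly convex D-FL. Pilots keep the sum of the gradient memories exact, which yields an accelerated transient and the centralized noise term. When $N=O(L_p)$, the resulting number of rounds is optimal among zero-respecting protocols for every $I$ and $J$, up to the stated difference of logarithms.

The guarantee is for a new protocol, as Proposition 1 shows it must be. That protocol needs device indices, a shared seed, and bounds on $L$, $\mu$ and $\gamma$. As in [1], rounding errors are not modeled, and we have not optimized the constants. We have not proved that the term $N/L_p$ is necessary. The optimal rate for unknown non-reciprocal channels that change in every slot also remains open.

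## Appendix

### A. Proof of Lemma 1

Fix one coordinate and its packet index, and let $v\in\mathbb R^N$ be its values before a mixing slot. The update is

$$v_n^+=v_n+\tfrac12\xi_n,\qquad \xi_n=\sum_mc_{n,m}e_{n,m}(v_m-v_n).$$

Take expectations given the past and the network of this slot. Balance gives

$$\sum_n\mathbb E\xi_n=0,\qquad \sum_nv_n\mathbb E\xi_n=-\Gamma(v).$$

The Cauchy–Schwarz inequality and $\sum_mc_{n,m}\le1$ give

$$\sum_n\mathbb E\xi_n^2\le\sum_{n,m}a_{n,m}(v_m-v_n)^2=2\Gamma(v).$$

Since $Q(v^+)\le\sum_n(v_n^+-\bar v)^2$, it follows that

$$\mathbb EQ(v^+)\le Q(v)-\Gamma(v)+\tfrac12\Gamma(v)=Q(v)-\tfrac12\Gamma(v)\le(1-\gamma/2)Q(v).$$

The mean $\bar v$ is a martingale. The $\xi_n$ are conditionally independent, so

$$\mathbb E(\bar v^+-\bar v)^2=\frac1{4N^2}\sum_n\operatorname{Var}\xi_n\le\frac{\Gamma(v)}{2N^2}.$$

Let $v^0$ and $v^S$ be the values before and after mixing. The last two displays show that $N^2(\bar v-\bar v^0)^2+Q(v)$ is a supermartingale. Hence

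$$\mathbb E(\bar v^S-\bar v^0)^2\le\frac{Q(v^0)}{N^2},\qquad \mathbb EQ(v^S)\le e^{-\gamma S/2}Q(v^0)\le\frac{Q(v^0)}N .$$

Given $v^S$, the value at a uniformly drawn device has mean $\bar v^S$ and variance $Q(v^S)/N$. The nominal output therefore has mean $\bar v^0$ and variance at most $2Q(v^0)/N^2\le2\sum_n(v_n^0)^2/N^2$. Summing over coordinates gives the vector statement.

A pilot coordinate has input $N$ at one device and zero elsewhere. Its output has mean one and variance at most two. ∎

### B. Proof of Lemma 2

Fix a packet. Let $\mathcal U$ be the set of devices holding it before a flooding slot, and let $i=|\mathcal U|\ge1$. Apply Assumption 2-4 to the indicator of $\mathcal U$. Balance makes the two directed cut weights equal, so

$$\sum_{n\notin\mathcal U}\sum_{m\in\mathcal U}a_{n,m}\ge\gamma\,\frac{i(N-i)}N .\tag{14}$$

Let $Y=\sum_{n\notin\mathcal U}\sum_{m\in\mathcal U}c_{n,m}e_{n,m}$. Each inner sum is at most one and is positive only if $n$ receives the packet. Thus at least $Y$ new devices obtain it. The column-sum condition gives $Y\le i$.

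For the decreasing function $\phi(i)=(N-i)/i$,

$$\phi(i)-\phi(i+Y)=\frac{NY}{i(i+Y)}\ge\frac{NY}{2i^2}.$$

By (14), the conditional mean of the right side is at least $\gamma\phi(i)/2$. After $S$ slots, the mean of $\phi$ is therefore at most $(N-1)e^{-\gamma S/2}$.

If some device still lacks the packet, then $\phi\ge1/(N-1)$. Markov's inequality and a union bound over the $K$ packets finish the proof. ∎

### C. Proof of Lemma 3

A convex $\ell$-smooth function $\varphi$ satisfies [20, Theorem 2.1.5]

$$\|\nabla\varphi(v)-\nabla\varphi(y)\|^2\le2\ell\big(\varphi(v)-\varphi(y)-\langle\nabla\varphi(y),v-y\rangle\big).$$

Applying this to each $p_nF_n$ and summing gives

$$\sum_np_n^2\|\nabla F_n(v)-\nabla F_n(y)\|^2\le2\nu LD(v).\tag{15}$$

*Proof of (7).* Condition first on the $g_n$. By Lemma 1 and (6), $\hat g$ has mean $\sum_np_ng_n$ and variance at most $2\sum_np_n^2\|g_n-h_n\|^2$. Averaging over the samples gives $\mathbb E_k\delta=0$ and

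$$\mathbb E_k\|\delta\|^2\le3\Sigma+2\sum_np_n^2\|\nabla F_n(y)-h_n\|^2 .$$

Insert $\nabla F_n(w)$ in the last norm and use (15). This proves (7).

*Proof of (8).* Let $n\in\mathcal B$. Write $\alpha$, $d$ and $\rho$ for corresponding coordinates of $h_n-\nabla F_n(w)$, $d_n$ and $\rho_n$. Conditionally on everything before the relevant call, Lemma 1 gives

$$\mathbb E\Big(\alpha+\frac{\rho d}3\Big)^2\le\alpha^2+\frac23\alpha d+\frac13d^2=\frac23\alpha^2+\frac13(\alpha+d)^2 .$$

Here $\alpha+d$ is a coordinate of $g_n-\nabla F_n(w)$.

Each device is selected with probability $1/P=9r$, independently of the samples. By (15), the quantity $\tilde H=\sum_np_n^2\|h_n^+-\nabla F_n(w)\|^2$ therefore satisfies

$$\mathbb E_k\tilde H\le(1-3r)H+3r\big(\Sigma+2\nu LD(w)\big).$$

If Step 6 keeps $w$, then $H^+=\tilde H$. If it sets $w^+=x$, insert $\nabla F_n(w)$ and then $\nabla F_n(y)$ in the norms defining $H^+$. By (15),

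$$H^+\le2\tilde H+8\nu L\big(D(w)+D(x)\big).$$

The coin is independent of the past, so

$$\mathbb E_kH^+\le(1+r)\mathbb E_k\tilde H+8r\nu L\big(D(w)+D(x)\big).$$

Now (8) follows from $(1+r)(1-3r)\le1-2r$ and $3(1+r)\le4$. ∎

### D. Proof of Lemma 4

Let $\hat f(v)=f(v)-D(v)$ be the affine approximation of $f$ at $y$. Steps 1 and 5 give

$$x^+=2\tau z^++(r-\tau)w+(1-r-\tau)x .$$

By smoothness,

$$f(x^+)\le2\tau\hat f(z^+)+(r-\tau)\hat f(w)+(1-r-\tau)\hat f(x)+2L\tau^2\|z^+-z\|^2 .\tag{16}$$

The point $z^+$ minimizes the quadratic

$$v\mapsto2\tau\langle\hat g,v\rangle+\mu\tau\|v-y\|^2+\mu(1-\tau)\|v-z\|^2 ,$$

whose Hessian is $2\mu$ times the identity. Comparing its values at $z^+$ and $\omega^*$ yields

$$\begin{aligned}2\tau\langle\hat g,z^+-\omega^*\rangle\le{}&\mu\tau\|\omega^*-y\|^2+\mu(1-\tau)\|z-\omega^*\|^2\\&-\mu\|z^+-\omega^*\|^2-\mu(1-\tau)\|z^+-z\|^2 .\end{aligned}$$

We have $\hat f(z^+)=\hat f(\omega^*)+\langle\hat g-\delta,z^+-\omega^*\rangle$. Strong convexity gives $\hat f(\omega^*)\le-\frac\mu2\|\omega^*-y\|^2$. Substituting into (16),

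$$\begin{aligned}f(x^+)+\mu\|z^+-\omega^*\|^2\le{}&\mu(1-\tau)\|z-\omega^*\|^2+(r-\tau)\hat f(w)+(1-r-\tau)\hat f(x)\\&-\big(\mu(1-\tau)-2L\tau^2\big)\|z^+-z\|^2\\&-2\tau\langle\delta,z^+-z\rangle-2\tau\langle\delta,z-\omega^*\rangle .\end{aligned}$$

Since $\tau\le1/18$ and $\kappa\tau^2\le1/9$, we have $\mu(1-\tau)-2L\tau^2\ge\mu/2$. The two terms containing $z^+-z$ therefore sum to at most $2\tau^2\|\delta\|^2/\mu$. The last term has mean zero by Lemma 3.

Take expectations and add $\mathbb E_kf(w^+)=(1-r)f(w)+rf(x)$. The coefficients of $f(x)$ and $f(w)$ both become $1-\tau$. The coefficients of $-D(w)$ and $-D(x)$ are $r-\tau$ and $1-r-\tau$, and both are at least $r/2$. ∎

### E. Proof of Theorem 2

*1) The network.* There is an absolute $\lambda_0\in(0,3]$ such that, for every even $N\ge4$, some 3-regular graph on $N$ vertices has Laplacian gap at least $\lambda_0$. For large $N$, this follows from [22]. For the finitely many other values, any connected 3-regular graph suffices.

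Use this graph in every slot, with weights $1/3$ and independent deliveries of probability $q=\gamma/\gamma_0$, where $\gamma_0=\lambda_0/3$. Assumption 2 holds. A ball of radius $\ell$ has fewer than $3\cdot2^\ell$ vertices. Hence two devices $a$ and $a'$ are at distance

$$\ell\ge\log_2(N/3)\ge\tfrac12\ln N .$$

*2) The losses.* Let $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For a scale $\zeta>0$, define

$$\varphi_0=(\omega_1-\zeta)^2,\qquad\varphi_j=(\omega_j-\omega_{j+1})^2\quad(1\le j<M),\qquad\varphi_M=(1-\theta)\omega_M^2 .$$

Device $a$ owns the terms with even index, and device $a'$ owns those with odd index. Set

$$p_nF_n(\omega)=\frac\mu{2N}\|\omega\|^2+\frac{L-\mu}8\sum_{j\text{ owned by }n}\varphi_j(\omega),$$

and use exact gradients.

The Hessian of $\frac12\sum_j\varphi_j$ has its eigenvalues in $[0,4]$, so Assumption 1 holds with $\nu=1$. Since $\theta+1/\theta=2+4/(\kappa-1)$, the optimality equations give $\omega_j^*=\zeta\theta^j$.

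Only device $a$ has a nonzero gradient at zero. Thus

$$\Delta_0=f(0)+\frac{\|\nabla F(0)\|^2}L\le\frac32L\|\omega^*\|^2 .$$

Choose $\zeta$ so that $\|\omega^*\|^2=2\Delta/(3L)$.

If $\omega$ is supported on the first $j\le M/2$ coordinates, then

$$\|\omega-\omega^*\|^2\ge\frac{\theta^{2j}-\theta^{2M}}{1-\theta^{2M}}\|\omega^*\|^2\ge\frac{\theta^{2j}}2\|\omega^*\|^2\ge\frac\Delta{3L}e^{-8j/\sqrt\kappa}.\tag{17}$$

The last step uses $\ln(1/\theta)\le2/(\sqrt\kappa-1)\le4/\sqrt\kappa$.

*3) Propagation of coordinates.* A coordinate is *discovered* when it is first nonzero in some gradient. Only $\varphi_j$ links coordinates $j$ and $j+1$, so coordinates are discovered in order. For $j\ge1$, coordinate $j+1$ can be discovered only by the owner of $\varphi_j$, and only when that device knows coordinate $j$.

Until then, a device that does not know coordinate $j$ can obtain a nonzero $j$-th gradient entry only if it owns $\varphi_{j-1}$. Between the discoveries of $j$ and $j+1$, a chain of receptions must therefore lead from the owner of $\varphi_{j-1}$ to the owner of $\varphi_j$. This chain has at least $\ell$ hops.

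Let $j^*$ be the number of discovered coordinates. Successive discoveries fall in different rounds, so $j^*\le T$. Concatenating the chains gives a chain from $a$ with at least $(j^*-1)\ell$ hops in increasing slots.

There are at most $3^h\binom{JT}h$ candidate chains from $a$ with $h$ hops. Each succeeds with probability $q^h$. The probability that any succeeds is at most $(3eqJT/h)^h$, which is at most $1/2$ for $h=\ell\lceil6eqJT/\ell\rceil$. With probability at least $1/2$, therefore,

$$j^*\le\min\Big\{T,\ 1+\frac{12e\,\gamma JT}{\gamma_0\ln N}\Big\}.\tag{18}$$

Put $\Xi=\Delta/(\mu\varepsilon)$. The event (18) intersects the event that the outputs are accurate. On this intersection, (17) gives

$$j^*\ge\frac{\sqrt\kappa}8\ln\frac\Xi{3\kappa}\ge\frac{\sqrt\kappa}{16}\ln\Xi\ge2 .$$

In particular, $j^*-1\ge j^*/2$. Combining this with (18) yields

$$T\ge\frac{\sqrt\kappa}{16}\ln\Xi,\qquad T\ge\frac{\gamma_0}{384e}\cdot\frac{\sqrt\kappa\,\ln N}{\gamma J}\ln\Xi .\tag{19}$$

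*4) The noise term.* Suppose that $T\le\sigma^2/(5\mu^2I\varepsilon)$. Let $F_n(\omega)=\frac\mu2\|\omega-(\vartheta_n,0,\dots,0)\|^2$, and add Gaussian noise of variance $\sigma_n^2$ to the first gradient coordinate. Draw the $\vartheta_n$ independently from $\mathcal N(0,\,5\varepsilon\sigma_n^2/\sigma^2)$.

Each gradient is equivalent to an observation of $\vartheta_n$ with variance $\sigma_n^2/\mu^2$. Given all $IT$ observations at every device, the $\vartheta_n$ are independent Gaussians with variances

$$\Big(\frac{\sigma^2}{5\varepsilon\sigma_n^2}+\frac{\mu^2IT}{\sigma_n^2}\Big)^{-1}\ge\frac{5\varepsilon\sigma_n^2}{2\sigma^2}.$$

Thus $\omega_1^*=\sum_np_n\vartheta_n$ has a Gaussian posterior of variance at least $5\varepsilon/2$. A standard normal variable has absolute value at most $\sqrt{2/5}$ with probability less than $1/2$. Every output therefore has squared error above $\varepsilon$ with probability greater than $1/2$, averaged over the prior.

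Moreover, $\Delta_0\le\mu\big(\frac12\|\omega^*\|^2+\sum_np_n^2\vartheta_n^2\big)$, and the right side has mean $7.5\mu\varepsilon$. Hence $\Delta_0\le45\mu\varepsilon\le\Delta$ with probability at least $5/6$. Some admissible instance consequently has failure probability at least $1/3$, contradicting $\varepsilon$-accuracy.

It follows that $T>\sigma^2/(5\mu^2I\varepsilon)$. Averaging this bound with the two bounds in (19) proves (13). ∎
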